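\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\st}{ST}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\def\Rset{\mathbb R}
\def\Binf{\mathcal B_\infty}
\def\cone{\mathcal C}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{Step sizes suffice for unfolded sparse coding:\\ exact at finite depth, accurate at polynomial depth}
\author{Claude}
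\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step-LISTA unfolds the Iterative Shrinkage-Thresholding Algorithm (ISTA) and learns one number per layer, its step size.
Known guarantees for such networks on the Lasso require a depth polynomial in the inverse accuracy or in a condition number.
We show that neither dependence is necessary.
For almost every dictionary with $m$ atoms and every distribution of normalized inputs, the infimum of the training loss approaches the Lasso optimum at a depth polynomial in $m$ and in the number of digits of accuracy.
It \emph{equals} the optimum at depth $O(m^6N)$, where $N\le 3^m$ counts the sign patterns of the solutions.
When the network starts from an explicit constant vector instead of zero, both results hold uniformly over the inputs: one finite list of positive step sizes makes ISTA return the exact solution.
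The proof shows that long steps let ISTA simulate ReLU networks of width $m-1$, without error and with polynomial overhead.
\end{abstract}

\section{Introduction}

Sparse coding calls for solving many instances of the Lasso \citep{Tibshirani96} that share a dictionary $D\in\Rset^{n\times m}$ and a parameter $\lambda>0$. The code of an input $x\in\Rset^n$ is
\begin{equation}\label{eq:lasso}
z^*(x)\in\argmin_{z\in\Rset^m}F_x(z),\qquad F_x(z)\triangleq\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .
\end{equation}
ISTA \citep{Daubechies04} approaches it by iterating
\begin{equation}\label{eq:ista}
\psi_\alpha(z,x)\triangleq\st\big(z-\alpha D^\top(Dz-x),\,\alpha\lambda\big),
\end{equation}
where $\st$ is soft-thresholding and $\alpha>0$ is a step size.
With the constant step $1/L$, where $L=\|D\|^2$, an accuracy $\varepsilon$ costs $O(1/\varepsilon)$ iterations. Momentum lowers this to $O(1/\sqrt\varepsilon)$ \citep{Beck09}.
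Convergence is eventually linear \citep{Liang14}, at a rate governed by the conditioning of the active atoms.

Varying the step size is another way to accelerate.
For least squares, a list of steps is a polynomial in $D^\top D$ \citep{Young53}, and the inverse eigenvalues give the exact solution in finitely many steps.
Thresholding destroys this argument.
The best general guarantee for \eqref{eq:ista} is due to \citet{Bok25}, who use the silver steps of \citet{Altschuler25}. It is $O(\varepsilon^{-0.787})$ iterations, or $O(\kappa^{0.787}\log(1/\varepsilon))$ for a condition number $\kappa$.
The silver exponent is optimal for steps that must serve all smooth convex functions \citep{Ye26,Jeong26}.

These lower bounds do not cover steps that are fitted to one dictionary, as in the unfolded networks (LISTA) of \citet{Gregor10}.
\citet{Ablin19} proved that if the weights of a LISTA network converge and its outputs converge to $z^*$, then its deep layers tend to maps of the form \eqref{eq:ista}.
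They therefore proposed Step-LISTA (SLISTA), which learns only the steps.
Their work leaves open how small the loss of such a network can be, and how much is lost by giving up the weight matrices.
The linear rates of \citet{Chen18} and \citet{Liu19} concern another task, the recovery of a sparse ground truth under incoherence. The analysis of learned steps by \citet{Takabe20} rests on the quadratic case.
To our knowledge, all known depth bounds for SLISTA on \eqref{eq:lasso} are polynomial in $1/\varepsilon$ or in a condition number.

In this article, we remove both dependences.
For almost every dictionary and normalized inputs of norm at most $R$, Theorem~\ref{thm:main} shows that the infimum of the excess loss of SLISTA is
\[
\text{at most $\varepsilon$ at depth }\Big(m\log\frac{2R}{\lambda\varepsilon}\Big)^{C},
\qquad\text{and zero at depth } Cm^6N .
\]
Here $C$ is an absolute constant and $N$ is the number of sign patterns of the solutions.
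No sparsity or incoherence is assumed.
Section~\ref{sec:steps} shows that long steps can switch the thresholding off, and then switch it on for a single coordinate.
Section~\ref{sec:programs} uses this to make ISTA run arbitrary ReLU programs, and gives two programs for the Lasso.
These are results on the power of the architecture in exact arithmetic, and we do not claim that training finds the steps that we construct.

\section{Notation and Framework}

\paragraph{Notation}
The Euclidean and operator norms are $\|\cdot\|$, the canonical basis is $(e_j)$, and the atoms are the columns $D_j$.
We write $G=D^\top D$ and $F_x^*=\min F_x$.
Coordinatewise, $\st(y,\tau)=\sign(y)\max(|y|-\tau,0)$, with $\sign(0)=0$.
A \emph{schedule} is a finite list of positive steps, and $\omega\omega'$ is $\omega$ followed by $\omega'$.

The letter $C$ always denotes an absolute constant, whose value may change. We use it to count steps.
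The constants in $O(\cdot)$ and $\asymp$ may depend on $D$, $\lambda$ and other fixed data. They never depend on the input $x$ or on the large parameters $A$ and $B$ introduced below.

\paragraph{Framework}
We follow \citet{Ablin19}. Inputs are normalized to lie in $\Binf=\{x:\|D^\top x\|_\infty=1\}$, and $0<\lambda<1$.
The SLISTA network with schedule $\Theta=\{\alpha^{(t)}\}_{t=0}^{T-1}$ computes $z^{(t+1)}(x)=\psi_{\alpha^{(t)}}(z^{(t)}(x),x)$, from $z^{(0)}=0$ unless stated otherwise.
For an input distribution $\mathcal P$, its loss is
\begin{equation}\label{eq:loss}
\mathcal L(\Theta)\triangleq\mathbb E_{x\sim\mathcal P}\big[F_x(z^{(T)}(x))\big].
\end{equation}
The following assumption is in force throughout.

\begin{assumption}[Generic dictionary]\label{ass:generic}
We have $3\le n\le m$, the atoms have unit norm, and:
\begin{enumerate}
\item the Lasso has a unique solution for every $x\in\Rset^n$, both for $D$ and for every subset of its atoms;
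\item $G$ has $n$ distinct positive eigenvalues $L=\sigma_1>\dots>\sigma_n$, and the unit eigenvectors $v_1,\dots,v_n$ satisfy $v_i^\top a\ne0$ for all nonzero $a\in\{-1,0,1\}^m$.
\end{enumerate}
\end{assumption}

In particular, no two atoms are parallel, no entry $v_{ij}$ of $v_i$ vanishes, and $L>1$.

\begin{proposition}\label{prop:generic}
For $3\le n\le m$, Assumption~\ref{ass:generic} holds for almost every dictionary with unit-norm atoms.
\end{proposition}

The proof is in Appendix~\ref{app:generic}.

We now fix coordinates. Let $u=D^\top(DD^\top)^{-1}x$, which is bounded on the compact set $\Binf$. We describe a code $z$ by the \emph{state} $w=z-u$.
A step $\alpha$ thresholds the \emph{pre-activation} $y=u+(\Id-\alpha G)w$, so it acts as
\begin{equation}\label{eq:state}
w\mapsto(\Id-\alpha G)w-\alpha\lambda g,\qquad g\in[-1,1]^m .
\end{equation}
The step is \emph{regular} if $|y_j|\ge\alpha\lambda$ for all $j$. In that case $g=\sign(y)$, and we call $g$ the sign of the step.

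We set $\hat w_i=v_i^\top w$, $w_\perp=w-\hat w_1v_1$, $s=\sign(v_1)$ and $V=\Span(v_2,\dots,v_n)$.
For $p\in\Rset^n$, the matrix $[p]=[p_1,\dots,p_n]$ multiplies $v_i$ by $p_i$ and is the identity on $\ker D$.
The \emph{linear part} $\prod_t(\Id-\alpha_tG)$ of a schedule has this form.

The \emph{filter} is the schedule $(1/\sigma_2,\dots,1/\sigma_n)$.
By \eqref{eq:state}, up to an error $O(1)$, it multiplies $\hat w_1$ by a nonzero constant, cancels $\hat w_2,\dots,\hat w_n$, and preserves the component in $\ker D$.

\section{Long step sizes for ISTA}\label{sec:steps}

\paragraph{The affine regime}
Positive steps can produce any invertible linear part.

\begin{lemma}[Prescribed linear part]\label{lem:interp}
If no $p_i$ vanishes, $[p]$ is the linear part of a schedule $\omega[p]$ of at most $2n$ steps, all larger than $1/L$.
For fixed signs of the $p_i$, this schedule is continuous in $p$.
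There is $\underline\alpha\in(1/L,2/L)$, depending only on $D$, such that if $|p_1|\ge\max(1,|p_2|,\dots,|p_n|)$, the steps are at least $\underline\alpha$ and are $O(|p_1|)$.
\end{lemma}

\begin{proof}
Put $\sigma_{n+1}=0$ and $p_{n+1}=1$.
For each $i\le n$ with $p_ip_{i+1}>0$, take the step $2/(\sigma_i+\sigma_{i+1})$. Let $q(\sigma)$ be the product of $1-\alpha\sigma$ over these steps.
The numbers $p_i/q(\sigma_i)$, $i\le n+1$, alternate in sign.
Hence the polynomial $h$ of degree at most $n$ that takes these values at the $\sigma_i$ has one simple root in each interval $(\sigma_{i+1},\sigma_i)$.
Since $h(0)=1$, the inverses of these roots complete the schedule. Simple roots vary continuously.

In the last case of the statement, $|h'|=O(|p_1|)$ on $[0,L]$, while $h(0)=1$ and $|h(L)|\asymp|p_1|$.
So the roots are at least of order $1/|p_1|$, and they are bounded away from $L$.
\end{proof}

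When the state is dominated by $v_1$, the signs of the steps are known in advance. Define
\[
\cone_K^\pm=\{w:\ \pm\hat w_1\ge K(1+\|w_\perp\|)\}.
\]

\begin{lemma}[Affine regime]\label{lem:affine}
For every integer $k$ and every $\alpha_{\min}>1/L$, there is $K$ with the following property.
Let $\omega=(\alpha_1,\alpha_2,\dots)$ have at most $k$ steps, all at least $\alpha_{\min}$, and linear part $[p]$.
For all $x\in\Binf$, it sends each $w\in\cone_K^\pm$ to $[p]w\pm b_\omega$, where
\begin{equation}\label{eq:drift}
b_\omega=-\lambda\sum_t(-1)^t\alpha_t\prod_{t'>t}(\Id-\alpha_{t'}G)\,s .
\end{equation}
Moreover $v_1^\top b_\omega=O(|p_1|)$, uniformly in $\omega$.
\end{lemma}

\begin{proof}
Let $\theta_t=\alpha_tL-1$. The numbers $1$, $\alpha_t$ and $\|\Id-\alpha_tG\|$ are all $O(\theta_t)$.
The first pre-activation is $-\theta_1\hat w_1v_1+O(\theta_1(1+\|w_\perp\|))$, and its threshold is $O(\theta_1)$.
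For large $K$, the first step is therefore regular with sign $\mp s$, and the new state is in $\cone^\mp_{K/c}$ for a constant $c$.
By induction, step $t$ has sign $\pm(-1)^ts$, which gives \eqref{eq:drift}.
Finally, $|v_1^\top b_\omega|/|p_1|\le\lambda\|v_1\|_1\sum_t\alpha_t/(\theta_1\cdots\theta_t)=O(1)$.
\end{proof}

\paragraph{Steering the iterates}
The linear part ignores the order of the steps, but $b_\omega$ does not. This lets us choose the two separately.

\begin{lemma}[Steering]\label{lem:steer}
There is $K$ such that the following holds for all large $A$.
Let $p_2,\dots,p_n\in[1/A,1]$ and $p_1\in[1/A,1]\cup\{0\}$. Let $b\in V$ with $\|b\|\le A$, and fix a sign $\pm$.
There is a schedule of at most $Cn$ steps, all at most $A^3$, whose last pre-activation is
\[
u+[p](w+dv_1)+b\qquad\text{for all }w\in\cone_K^\pm,\ x\in\Binf .
\]
The number $d$ does not depend on $(w,x)$, is continuous in $b$, and is $O(1)$ uniformly in $(p,b)$.
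The last step is $(1-A^{-9})/L$ if $p_1>0$, and $1/L$ if $p_1=0$.
\end{lemma}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:steer})]
Take a schedule that reverses the sign of $\hat w_1$ and whose linear part is the identity on $v_1^\perp$.
If we run it twice, the two translations cancel on $v_1^\perp$.
If we exchange two steps in the second run, what remains is a multiple of $([q]s)_\perp$, where $q$ can be chosen freely.
\end{proof}

From now on $K$ is this constant, $\cone^\pm=\cone_K^\pm$ and $\cone=\cone^+\cup\cone^-$.

\paragraph{Thresholding a single coordinate}
We store data $\zeta$ of size $O(B)$ on top of a much larger known vector.

\begin{definition}[Implementation]\label{def:implement}
An \emph{offset} is a vector $o=o(B)$, independent of $x$, with $|\hat o_1|\asymp B^4$ and $o_\perp=O(B)$.
An \emph{admissible schedule} is a schedule defined for all large $B$, independent of the input and of the data, whose steps are at most $B^{15}$.

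A map $f(\zeta,x)$ is \emph{implemented in $k$ steps} if, for every offset $o$ and constant $c_0$, there are an offset $o'$ and an admissible schedule of at most $k$ steps that sends $\zeta+o$ to $f(\zeta,x)+o'$ for all $x\in\Binf$ and $\|\zeta\|\le c_0B$.
\end{definition}

All the maps below are Lipschitz and independent of $B$, so their implementations can be composed.

\begin{proposition}[Elementary maps]\label{prop:elementary}
Each of the following maps is implemented in $Cn$ steps:
\begin{enumerate}
\item $\zeta\mapsto[p]\zeta+b$, for any $p$ with $p_1\ne0$ and any $b\in\Rset^m$;
\item $\zeta\mapsto\zeta-\max(\zeta_j+u_j,0)\,e_j$ and $\zeta\mapsto\zeta-\min(\zeta_j+u_j,0)\,e_j$, for any $j$.
\end{enumerate}
\end{proposition}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:elementary})]
For (ii), we steer the offset to a direction where only coordinate $j$ vanishes, and we arrive there with a step of order $B$.
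Coordinate $j$ is placed at one breakpoint of the thresholding and sees a ReLU. The other coordinates are only translated.
We then steer the offset back.
\end{proof}

\begin{proposition}[Entry and exit]\label{prop:io}
Let $c_0$ be a constant. The following hold uniformly in $x\in\Binf$.
\begin{enumerate}
\item There are an offset $o$ and an admissible schedule of at most $Cn$ steps that sends every $w\in\cone^+$ with $\|w_\perp\|\le c_0B$ to $o+O(B)$.
\item For every offset $o$, there is an admissible schedule of at most $Cmn$ steps that, from any state $\zeta+o$ with $\|\zeta\|\le c_0B$, outputs the code $\psi_{1/L}(u+\zeta,x)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:io}.

\paragraph{Reaching the affine regime}
A \emph{warm-up} is a fixed number of steps in $[B,2B]$ followed by the filter.
By \eqref{eq:state}, a warm-up started from a bounded state always ends with $w_\perp=O(B)$.

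\begin{lemma}[Warm-up]\label{lem:warm}
For large $B$, the following hold.
\begin{enumerate}
\item Let $\ell\ge1$ be a fixed integer and $z^{(0)}=0$. Draw $mn(\ell+3)+1$ independent steps uniformly in $[B,2B]$. The resulting warm-up ends outside $\cone$ with probability $O(B^{-\ell})$, uniformly in $x\in\Binf$.
\item From $z^{(0)}=2s/L$, the warm-up with steps $(B,B)$ ends in $\cone$ for all $x\in\Binf$.
\item From $z^{(0)}=0$, the same is true on any fixed compact subset of $\Binf$ where $v_1^\top\st(D^\top x,\lambda)\ne0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:warm}.

\section{Programming unfolded algorithms}\label{sec:programs}

\paragraph{Register programs}
The elementary maps are enough to run the following programs.

\begin{definition}[Program]
A \emph{program} acts on $m-1$ real registers $\xi_1,\dots,\xi_{m-1}$, initially zero. It is a list of instructions
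\[
\xi_i\leftarrow a\max(\xi_i,0)+a'\min(\xi_i,0)+\ell ,
\]
where $a,a'\in\Rset$ and $\ell$ is an affine function of $x$ and of the other registers.
Its output $\bar\xi(x)\in\Rset^m$ consists of the final registers and of the last coordinate that minimizes $F_x$ given them:
\[
\bar\xi_m=\st\Big(D_m^\top\big(x-\textstyle\sum_{l<m}\xi_lD_l\big),\lambda\Big).
\]
\end{definition}

With $C$ instructions, one can replace a register by its maximum or minimum with such an $\ell$. One can also apply to it a continuous, strictly monotone, piecewise affine function with two breakpoints.
By triangular factorization, an affine change of all the registers takes $Cm$ instructions. So does a ReLU layer of width $m-1$ with skip connections from $x$.

\begin{theorem}[Simulation]\label{thm:sim}
Consider a program with $I$ instructions and a constant $c_0$.
There is an admissible schedule of at most $Cm^2(m+I)$ steps that, for every $x\in\Binf$ and from every state $w\in\cone^+$ with $\|w_\perp\|\le c_0B$, outputs exactly $\psi_{1/L}(\bar\xi(x),x)$.
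\end{theorem}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:sim})]
The registers are coordinates on the hyperplane $v_2^\perp$.
Setting one coordinate of the code to zero and projecting back on $v_2^\perp$ is an invertible map.
Together with the rescalings of $v_1$, it generates the shears of a plane.
These shears give all linear instructions, and the ReLU of Proposition~\ref{prop:elementary} gives the others.
\end{proof}

Registers, and large offsets that bypass a nonlinearity, are standard tools for narrow networks with free weights \citep{Hanin17,Kidger20}.
\citet{Chatziafratis19} simulate circuits with online gradient descent by designing the training data.
Here the matrices are imposed, there is no bias, and each threshold is tied to its step.

\paragraph{Two programs for the Lasso}
ReLU networks with free weights are known to represent piecewise affine maps, including solutions of parametric quadratic programs \citep{Arora18,Karg20}.
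We need a version that fits in $m-1$ registers.

\begin{lemma}[Exact program]\label{lem:exact}
Consider a dictionary of $k\ge2$ unit-norm atoms with unique Lasso solutions, and a set of inputs on which $\sign(z^*(x))$ takes at most $N$ values.
A program with $k-1$ registers and at most $Ck^2N$ instructions outputs $z^*(x)$ on this set.
\end{lemma}

\begin{lemma}[Short program]\label{lem:short}
Let $R\ge1$ and $0<\varepsilon\le1/2$. A program with at most $(m\log\frac{2R}{\lambda\varepsilon})^C$ instructions satisfies $F_x(\bar\xi(x))\le F_x^*+\varepsilon$ whenever $\|x\|\le R$.
\end{lemma}

The proofs are in Appendices~\ref{app:exact} and~\ref{app:short}.
The second program runs a polynomial-time solver on the digits of $x$.
It relies on known devices: storage in the digits of a real number \citep{Siegelmann95}, bit extraction \citep{Bartlett98}, and shifted copies that repair the inputs where extraction fails \citep{Lu21}.

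\paragraph{Depth theorem}
We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{ass:generic}.
Let $X\subset\Binf$ be compact, for instance $X=\Binf$. Let $R=\max_X\|x\|$, and let $N$ be the number of values of $\sign(z^*(x))$ on $X$. Suppose that
\[
\varepsilon=0\ \text{ and }\ T\ge Cm^6N,
\qquad\text{or}\qquad
0<\varepsilon\le\tfrac12\ \text{ and }\ T\ge\Big(m\log\frac{2R}{\lambda\varepsilon}\Big)^C .
\]
\begin{enumerate}
\item From $z^{(0)}=0$, for every distribution $\mathcal P$ on $X$,
\[
\inf_{\Theta\in(0,\infty)^T}\mathcal L(\Theta)\le\mathbb E_{x\sim\mathcal P}[F_x^*]+\varepsilon .
\]
\item From $z^{(0)}=\frac2L\sign(v_1)$, one schedule of $T$ steps achieves $F_x(z^{(T)}(x))\le F_x^*+\varepsilon$ for all $x\in X$.
\item Statement (ii) also holds from $z^{(0)}=0$ if $v_1^\top\st(D^\top x,\lambda)$ does not vanish on $X$. This is the case when $D$ and the inputs have nonnegative entries.
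\end{enumerate}
\end{theorem}

\begin{proof}
Note that $R\ge1$. By Lemma~\ref{lem:exact} or~\ref{lem:short}, there is a program whose output is $\varepsilon$-optimal on $X\cup(-X)$. Let $I$ be its length.
We run a warm-up, followed by the schedule of Theorem~\ref{thm:sim}. The latter has at most $T_1=\lceil Cm^2(m+I)\rceil$ steps, whatever the constant $c_0$ required by the warm-up.

If the warm-up ends in $\cone^+$, the output is $\psi_{1/L}(\bar\xi(x),x)$. It is $\varepsilon$-optimal because a step $1/L$ does not increase $F_x$.
If it ends in $\cone^-$, the identity $\psi_\alpha(-z,-x)=-\psi_\alpha(z,x)$ shows that the output is $-\psi_{1/L}(\bar\xi(-x),-x)$. It is $\varepsilon$-optimal because $F_x(-z)=F_{-x}(z)$.
With Lemma~\ref{lem:warm}, this gives (ii) and (iii).
In the nonnegative case, $\st(D^\top x,\lambda)$ is nonnegative and nonzero, and the entries of $v_1$ have a common strict sign by the Perron--Frobenius theorem.

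For (i), use the random warm-up with $\ell=30T_1+3$.
If it ends outside $\cone$, then $w=O(B)$, since $w_\perp=O(B)$.
Each later step multiplies $1+\|w\|$ by $O(B^{15})$, so the final cost is $O(B^{30T_1+2})$.
For each $x$, this event has probability $O(B^{-\ell})$.
By Fubini's theorem, the mean of $\mathcal L(\Theta)$ over the warm-up is at most $\mathbb E[F_x^*]+\varepsilon+O(1/B)$.
Some draw is at least as good as the mean, and we let $B\to\infty$.

In all cases we have used at most $Cm^4(m+I)$ steps, independently of $B$. We add steps $1/L$ to reach depth $T$.
\end{proof}

For $\varepsilon=0$, statement (ii) reads $z^{(T)}(x)=z^*(x)$ on all of $X$. This extends finite termination from least squares to the Lasso, including at the inputs where the support changes.
We always have $N\le3^m$. If the solutions have at most $k$ nonzero entries, then $N\le(2m+1)^k$.

No estimator has a loss below $\mathbb E[F_x^*]$.
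Statement (i) thus shows that SLISTA networks of polynomial depth match, up to $\varepsilon$, every LISTA network of every depth, whether or not the solutions are sparse.
The conditioning of $D$ enters this depth only through $\log R$, and $R\le\sqrt{m/\sigma_n}$.

No such theorem holds for ordinary descent steps.
Let $\|D_1-D_2\|=\delta$ and $x=D_1$, so that $z^*=(1-\lambda)e_1$.
Start from zero and use steps of size at most $2$ that do not increase $F_x$, as do ISTA and the Oracle-ISTA of \citet{Ablin19}.
The residual keeps a norm at most $1$, so $|z_1-z_2|$ grows by at most $2\delta$ per layer.
Reaching $z^*$ then takes at least $(1-\lambda)/(2\delta)$ layers, which is not bounded in terms of $m$.

\section{Conclusion}

\citet{Ablin19} showed that the last layers of a convergent LISTA network reduce to step sizes.
Theorem~\ref{thm:main} shows that step sizes can replace all the layers: they give any accuracy at polynomial depth, and the optimal loss at finite depth.
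For generic dictionaries, a lower bound on depth that grows like a power of $1/\varepsilon$ can therefore hold only when the dimension grows too.

Our schedules pass through very large iterates and rely on exact cancellations, so they are not a practical solver.
Whether numerically stable schedules achieve similar bounds is open.
We also do not know whether the infimum in (i) is always attained when $\varepsilon=0$, or whether (ii) holds from zero on all of $\Binf$.

\appendix

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

A proper affine subspace meets the unit sphere in a null set. So the atoms are almost surely in general position, which gives (i) by \citet[Lemma~3]{Tibshirani13}. The rank is also almost surely $n$.

For $D$ of rank $n$, condition (ii) for a vector $a$ means that $Da$ is a cyclic vector of $DD^\top$. This is the nonvanishing of a determinant that is polynomial in $D$.
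A product of spheres is a connected analytic manifold, so it suffices to show that this polynomial is not identically zero on it.

For $a=e_1$, let $(f_i)$ be an orthonormal basis of $\Rset^n$. Take $D_i=(f_{i-1}+f_i)/\sqrt2$ for $2\le i\le n$, and all other atoms equal to $f_1$.
Then $DD^\top$ is irreducible and tridiagonal, so $D_1=f_1$ is cyclic. The same argument applies to each $e_j$.

Now suppose that the polynomial vanishes identically for some $a\ne0$.
Take a dictionary with $n$ distinct positive eigenvalues, no zero entry in any $v_i$, and no parallel atoms.
Near it, the $v_i$ are analytic and $\prod_iv_i^\top a=0$. Hence one of the functions $v_i^\top a$ vanishes identically.
Let $h=(\sigma_i\Id-G)^+a$, where $+$ denotes the pseudo-inverse. This vector is nonzero and orthogonal to $v_i$.
Differentiating along any $\dot D$ with $\dot D_j\perp D_j$ gives
\[
0=h^\top\dot Gv_i=\sum_j\dot D_j^\top(h_jDv_i+v_{ij}Dh).
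\]
So each vector $h_jDv_i+v_{ij}Dh$ is a multiple of $D_j$. Note that $Dv_i\ne0$ and $Dv_i\perp Dh$.
If $Dh\ne0$, these vectors are nonzero and all the atoms lie in a plane, contradicting $n\ge3$.
If $Dh=0$, then $h$ has at least two nonzero entries, and the corresponding atoms are both parallel to $Dv_i$. This is again a contradiction. \qed

\section{Proofs of Section~\ref{sec:steps}'s results}

\subsection{Proof of Lemma~\ref{lem:steer}}\label{app:steer}

Let $\gamma$ be the announced last step.
Put $p_i'=p_i/(1-\gamma\sigma_i)$ for $i\ge2$. Put $p_1'=A^9p_1$ if $p_1>0$, and $p_1'=A^9$ otherwise, so that $p_1'\in[A^8,A^9]$.
Let $b'\in V$ solve $(\Id-\gamma G)b'=b$. Then $b'=O(A)$.

We build a schedule $\Omega$, continuous in $b$, with at most $20n+8$ steps in $[\underline\alpha,A^3]$, with linear part $[p']$ and with $\pm(b_\Omega)_\perp=b'$.
Lemma~\ref{lem:affine} then provides $K$, and $\Omega$ followed by $\gamma$ has the required properties, with $d=\pm v_1^\top b_\Omega/p_1'$.

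If $\omega$ and $\omega'$ have steps larger than $1/L$ and linear parts $[q]$ and $[q']$, then \eqref{eq:drift} gives
\begin{equation}\label{eq:concat}
b_{\omega\omega'}=[q']b_\omega+\sign(q_1)\,b_{\omega'} .
\end{equation}

\emph{Rescaling.}
Let $c=(1-\sigma_2/L)^{-1/2}$. Let $\omega_0$ be the schedule of Lemma~\ref{lem:interp} with linear part $P_0=[-c,\sqrt{p_2'},\dots,\sqrt{p_n'}]$.
Its steps are at least $\underline\alpha$ and are $O(1)$.
By \eqref{eq:concat}, $b_{\omega_0\omega_0}=(P_0-\Id)b_{\omega_0}$. This vector is $O(1)$ and has no component in $\ker D$.

\emph{Translating.}
Let $\alpha=2/\sigma_n$, $\alpha'=3/\sigma_n$ and $\kappa_i=(1-\alpha\sigma_i)(1-\alpha'\sigma_i)\ge1$.
For $q$ with $q_1\ge q_i\ge1$ for all $i$, put $\bar q_1=-1$ and $\bar q_i=1/(\kappa_iq_i)$ for $i\ge2$. Define
\[
\omega_q=\omega[\bar q]\,(\alpha,\alpha')\,\omega[q],\qquad
\tilde\omega_q=\omega[\bar q]\,(\alpha',\alpha)\,\omega[q].
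\]
Both have linear part $[-\kappa_1q_1,1,\dots,1]$. Their steps are at least $\underline\alpha$ and are $O(q_1)$.
Since $b_{(\alpha,\alpha')}=\lambda(\alpha-\alpha')s-\lambda\alpha\alpha'Gs$, rule \eqref{eq:concat} gives
\[
b_{\omega_q}-b_{\tilde\omega_q}=\frac{2\lambda}{\sigma_n}[q]s .
\]
For two such vectors $q$ and $q^\circ$, let $\Omega=\omega_0\omega_0\,\omega_q\tilde\omega_q\,\tilde\omega_{q^\circ}\omega_{q^\circ}$.
Applying \eqref{eq:concat} again, the components in $\ker D$ cancel and
\[
(b_\Omega)_\perp=(b_{\omega_0\omega_0})_\perp+\frac{2\lambda}{\sigma_n}\sum_{i\ge2}(q_i-q_i^\circ)(v_i^\top s)\,v_i .
\]
Take $q_i^\circ=A^{3/2}$ for $i\ge2$. As $v_i^\top s\ne0$, the equation $\pm(b_\Omega)_\perp=b'$ determines $q_i=A^{3/2}+O(A)$ as an affine function of $b$.
Finally define $q_1=q_1^\circ>0$ by $c^2\kappa_1^4q_1^4=p_1'$. The order of $q_1$ is between $A^2$ and $A^{9/4}$, so all the requirements hold for large $A$. \qed

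\subsection{Proof of Proposition~\ref{prop:elementary}}\label{app:elementary}

\paragraph{Affine maps}
Take the step $1/\sigma_i$ for each $p_i=0$, and adjust the other eigenvalues with Lemma~\ref{lem:interp}.
This schedule does not depend on $B$, and its steps exceed $1/L$.
For large $B$, Lemma~\ref{lem:affine} applies to all the states $\zeta+o$.
We take $o'=[p]o\pm b_\omega-b$.

\paragraph{ReLU maps}
Fix $j$. Choose $r\in\Span(v_1,\dots,v_n)$ with $r_j=0$ such that:
\begin{itemize}
\item $r_l\ne0$ for $l\ne j$, $(Gr)_j\ne0$ and $\hat r_1\ne0$;
\item for each $l$, the numbers $(G^+r)_l$ and $((G^+)^2r)_l$ are not both zero.
\end{itemize}
Each condition fails only on a proper subspace of the hyperplane $\{r_j=0\}$ of $\Span(v_1,\dots,v_n)$.
Indeed, by Assumption~\ref{ass:generic}, no linear form in the first item is proportional to $r\mapsto r_j$, and the two forms in the second item are independent.
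So $r$ exists, and we normalize it by $\hat r_1=1$.

Let $M=\hat o_1$ and $A=B^5$. Choose $\beta\asymp B$ with $\beta\lambda\ge(c_0+1)B$, so that $|\zeta_j+u_j|\le\beta\lambda$ for large $B$. Choose also $\tau\in\{-2,-1,1,2\}$.
We call the following schedule the \emph{excursion} $(j,\beta,\tau)$. In its description, the terms written $O(\cdot)$ do not depend on $(\zeta,x)$.

\emph{Going out.}
Let $J=[-1,\dots,-1]$ and $Q=(\Id-\beta G)^{-1}$. Then $Q=[p]J$ with $p_i=1/(\beta\sigma_i-1)\in[1/A,1]$.
Run the schedule of Lemma~\ref{lem:interp} for $J$. Then run that of Lemma~\ref{lem:steer} with this $p$ and $b=Q(Mr_\perp+\eta v_2)$, where $\eta=O(B)$ is chosen below.
The last pre-activation is
\[
u+Q\big(\zeta+Mr+\eta v_2+o_\perp+O(1)\big).
\]
We have $Qr=-\beta^{-1}G^+r-\beta^{-2}(G^+)^2r+O(\beta^{-3})$.
So each coordinate of $MQr$ is at least of order $B^2$, while the other terms are at most of order $B$.
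The last step is therefore regular, and its sign depends only on $r$ and $\sign(M)$.

\emph{Thresholding.}
Apply the step $\beta$. Its pre-activation is
\[
u+\zeta+Mr+\eta v_2+\rho(\eta),
\]
where $\rho(\eta)$ is independent of $(\zeta,x)$, continuous in $\eta$, and $O(B)$ with a constant that does not depend on $\eta$.
Since $v_{2j}\ne0$, the intermediate value theorem gives $\eta=O(B)$ such that $(\eta v_2+\rho(\eta))_j=\tau\beta\lambda$.

Each coordinate $l\ne j$ exceeds the threshold in absolute value and has the sign of $Mr_l$.
Coordinate $j$ of the code becomes $\st(\zeta_j+u_j+\tau\beta\lambda,\beta\lambda)$.
This is $\max(\zeta_j+u_j,0)$ for $\tau=1$, and $\min(\zeta_j+u_j,0)$ for $\tau=-1$.
For $\tau=\pm2$ the step is regular, with sign $\sign(Mr)\pm e_j$.
The state is now $f(\zeta,x)+Mr+O(B)$. Here $f$ is one of the two maps in (ii) if $\tau=\pm1$, and $f(\zeta,x)=\zeta$ if $\tau=\pm2$.

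\emph{Coming back.}
Choose successively $n-1$ steps, independent of $B$, close to $1/\sigma_2,\dots,1/\sigma_n$ but different from all inverse eigenvalues.
We require that the image of $r$ under each partial linear part has no zero entry. By the choice of $r$, this excludes finitely many values at each step.
The full linear part $P$ is invertible, and $Pr$ can be made as close as we wish to a fixed nonzero multiple of $v_1$.
For large $B$, these steps are regular and lead to the states $P(f(\zeta,x)+Mr)+O(B)$, which all lie in the same half of $\cone$.

Apply Lemma~\ref{lem:steer} with $p=(1,\dots,1)$ and $b=-M(Pr)_\perp$. Its last step is regular, since a multiple of $v_1$ of order $B^4$ dominates the pre-activation.
Finish with the schedule of Lemma~\ref{lem:interp} for $P^{-1}$.
The final state is $f(\zeta,x)+o'$ with $o'=Mv_1+O(B)$.
We have used at most $Cn$ steps, all at most $A^3=B^{15}$. \qed

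\subsection{Proof of Proposition~\ref{prop:io}}\label{app:io}

\paragraph{Entry}
Let $s'=\sign(v_2)$ and $\theta=\lambda v_1^\top s'\ne0$.
Apply Lemma~\ref{lem:steer} with $A=B^5$, $p=(0,1,\dots,1)$ and $b=B^2v_2$.
The last pre-activation is $B^2v_2+O(B)$. So the last step is regular with sign $s'$, and it leaves $\hat w_1=-\theta/L$ exactly.

Now take four steps of size $B$.
The $k$-th pre-activation is $(1-B\sigma_2)^kB^2v_2+O(B^{k+1})$, so this step is regular with sign $(-1)^ks'$.
Hence $\hat w_1$ remains independent of the input and of the initial state.
It equals $(2B-1/L)\theta$ after the first of these steps, and it has order exactly $B^4$ after the fourth.
The component in $\ker D$ is still $O(B)$. Applying the filter gives (i).

\paragraph{Exit}
We first remove the component of the offset in $\ker D$. Let $\Pi$ be the orthogonal projection on $\ker D$.
An excursion $(j,\beta,\pm2)$ preserves the data and the sign of $M$. It changes $\Pi o$ by
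\[
-\beta\lambda\,\Pi\big(\sign(Mr)\pm e_j\big)+O(1).
\]
The last term comes from the fixed schedules and from the last steps of the two uses of Lemma~\ref{lem:steer}, since the other steps of that lemma have no net effect on $\ker D$.
This term depends on $B$, $j$ and $\sign(M)$, but not on $\beta$ or on the rest of the offset.

Run the $2m$ excursions with $1\le j\le m$ and $\tau=\pm2$, followed by the schedule for $J$. Then do the same a second time, with new values of $\beta$.
The data return to $\zeta$, and $M$ has opposite signs in the two rounds.
The $4m$ sign vectors $g_\nu=\sign(Mr)\pm e_j$ therefore sum to zero. They also span $\Rset^m$.

The final offset $o'$ satisfies $\Pi o'=\rho-\lambda\Pi\sum_\nu\beta_\nu g_\nu$, where $\rho\in\ker D$ is $O(B)$ and does not depend on the $\beta_\nu$.
Solve $\lambda\sum_\nu\beta_\nu'g_\nu=\rho$ with $\beta_\nu'=O(B)$, and take $\beta_\nu=\beta_\nu'+c_1B$ for a large constant $c_1$.
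These values are allowed in the excursions, and they give $\Pi o'=0$.

Finally, apply Lemma~\ref{lem:steer} with $A=B^5$, $[p]=\Id-G/L$ and $b=-(\Id-G/L)o'\in V$.
The last step is $1/L$ and its pre-activation is $u+(\Id-G/L)\zeta$. The output is $\psi_{1/L}(u+\zeta,x)$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

It suffices that $|\hat w_1|$ be at least of order $B^2$ before the filter. By \eqref{eq:state}, the value of $|\hat w_1|$ after a step $\alpha>1/L$ is at least
\begin{equation}\label{eq:growth}
(\alpha L-1)|\hat w_1|-\alpha\lambda\|v_1\|_1 .
\end{equation}

For (ii), we have $|v_1^\top u|=|v_1^\top D^\top x|/L\le\|v_1\|_1/L$, so initially $\hat w_1\ge\|v_1\|_1/L$.
Since $\lambda<1$, the first step makes $|\hat w_1|$ at least of order $B$, and the second at least of order $B^2$.
For (iii), the first step gives $z=B\st(D^\top x,\lambda)$, and we conclude in the same way.

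For (i), let $k=mn(\ell+3)$, and call the random steps $\alpha_0,\dots,\alpha_k$.
Put $a=\st(D^\top x,\lambda)$. Then $Da\ne0$, since $x^\top Da\ge1-\lambda$.
The first code is $\alpha_0a$. By induction, for $t\ge1$ both the pre-activation and the output of step $t$ equal
\[
\alpha_0\cdots\alpha_t\big((-G)^ta+O(1/B)\big).
\]
For each $j$, the function $t\mapsto(G^ta)_j=\sum_i\sigma_i^t\hat a_iv_{ij}$ is a nonzero exponential sum with at most $n$ terms. By Rolle's theorem, it has at most $n-1$ real zeros.

Split $\{1,\dots,k\}$ into $mn$ blocks of $\ell+3$ consecutive integers. The convex hull of some block contains none of these zeros.
For large $B$, the steps of this block are regular with signs $g,-g,g,\dots$, where $g\in\{-1,1\}^m$ does not depend on the draw.
The same block, sign and lower bound on $B$ work in a neighborhood of $x$. By compactness, the estimates below are uniform on $\Binf$.

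Let $\theta=\lambda v_1^\top g/L\ne0$. Let $\alpha$ be the first step of the block, and let $\chi$ and $\chi'$ be the values of $\hat w_1$ before and after it. Then
\[
\chi'=-\theta+(1-\alpha L)(\chi+\theta).
\]
The next step $\alpha'$ gives $\theta+(1-\alpha'L)(\chi'-\theta)$.
At the end of the block, we thus have $\hat w_1=\pi(\chi'-\theta+\delta)$, where $|\pi|\asymp B^{\ell+2}$ and $\delta=O(1/B)$. Both $\pi$ and $\delta$ depend only on the later steps of the block.

Condition on all the steps except $\alpha$.
If $|\chi+\theta|\le|\theta|/(2BL)$, then $|\chi'-\theta|\ge|\theta|$.
Otherwise, $\chi'$ is uniform on an interval of length at least $|\theta|/2$.
In both cases, the probability that $|\hat w_1|<B^2$ at the end of the block is $O(B^{-\ell})$.
By \eqref{eq:growth}, the remaining long steps preserve the inequality $|\hat w_1|\ge B^2$. \qed

\section{Proofs of Section~\ref{sec:programs}'s results}

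\subsection{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

Let $H=v_2^\perp$ and $H'=\{v_1,v_2\}^\perp$. Write $\zeta\in H$ as $tv_1+\zeta'$ with $\zeta'\in H'$.
The registers are $t$ and the coordinates of $\zeta'$ in a fixed basis of $H'$.
We use the elementary maps $S_a=[a,1,\dots,1]$ for $a\ne0$ and $\Delta=[1,0,1,\dots,1]$. We also use
\[
Z_j(\zeta)=\zeta-(\zeta_j+u_j)e_j ,
\]
which is the composition of the two ReLU maps.
We first show that each instruction is a composition of at most $Cm$ elementary maps.

\paragraph{Shears}
Let $P$ be the identity or the reflection that reverses one $v_i$ with $i\ge3$.
Write $Pe_j=\mu v_1+\nu v_2+k$ with $k\in H'$. By Assumption~\ref{ass:generic}, $\mu$, $\nu$ and $k$ are nonzero.
Put $h=(k^\top\zeta'+u_j)/\|k\|$.
On $H$, the map $\Delta PZ_jP$ preserves the part of $\zeta'$ orthogonal to $k$. It acts on $(t,h)$ by the symmetric matrix
\[
E=\begin{pmatrix}1-\mu^2&-\mu\|k\|\\-\mu\|k\|&1-\|k\|^2\end{pmatrix},\qquad\det E=\nu^2 .
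\]
The map $S_a$ acts on $(t,h)$ by $\operatorname{diag}(a,1)$.
Since $E_{11}>\nu^2$ and $0<E_{22}<1$, we may set
\[
a'=\frac{E_{11}/\nu^2-E_{22}^2}{E_{12}^2}>0,\qquad
a=-\frac1{\nu^2(E_{11}a'+E_{22})}<0,\qquad W=ES_aES_{a'}E .
\]
With $e=(0,1)^\top$, we get
\[
S_aES_{a'}Ee=\begin{pmatrix}aE_{12}(E_{11}a'+E_{22})\\E_{12}^2a'+E_{22}^2\end{pmatrix}
=\frac1{\nu^2}\begin{pmatrix}-E_{12}\\E_{11}\end{pmatrix}=E^{-1}e ,
\]
so $We=e$. The same computation shows that $W^\top=ES_{a'}ES_aE$ could fix $e$ only if $a=a'$.
Thus $W$ is invertible and lower triangular, with $W_{22}=1$ and $W_{21}\ne0$.

Multiplying $W$ on both sides by rescalings of $t$ gives every nontrivial lower shear. The reversed products give the upper shears.
Consequently every invertible $2\times2$ matrix, acting on $(t,h)$, is a product of at most $C$ elementary maps.

\paragraph{Linear instructions}
The lower shears add to $\zeta'$ any multiple of $tk$. The upper shears add to $t$ any multiple of $k^\top\zeta'+u_j$.

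As $j$ and $P$ vary, the vectors $k$ span $H'$, and the forms $k^\top\zeta'+u_j$ span all linear forms in $(\zeta',x)$.
To see the latter, suppose that they all vanish at $(\zeta',x)$.
Comparing the identity with the reflections gives $v_i^\top\zeta'=0$ for $i\ge3$, so $\zeta'\in\ker D$.
The case $P=\Id$ gives $\zeta'+u=0$. Multiplying by $D$ yields $x=0$, and then $\zeta'=0$.

Hence $Cm$ elementary maps can add to $t$ any affine function of $(\zeta',x)$, or add a multiple of $t$ to any other register.
Three such operations and $S_{-1}$ exchange $t$ with another register.

\paragraph{Nonlinear instructions}
Fix $j$, take $P=\Id$, and let $a\ne0$ be arbitrary.
The affine map $\Lambda=\Delta Z_jS_a$ is constant along the direction $S_a^{-1}e_j=e_j+(1/a-1)\mu v_1$. Its restriction to $H$ acts on $(t,h)$ by $ES_a$.
For $\zeta\in H$, let $\rho=\max(\zeta_j+u_j,0)=\max(\mu t+\|k\|h,0)$. Then
\[
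\Lambda(\zeta-\rho e_j)=\Lambda\big(\zeta+(1/a-1)\mu\rho\,v_1\big).
\]
So the ReLU map, followed by $\Lambda$ and by $(ES_a)^{-1}$, adds $(1/a-1)\mu\rho$ to $t$ and fixes $\zeta'$.
Conjugating by a shear, we obtain
\[
t\mapsto t+(1/a-1)\mu\max(\mu t,0).
\]
This map fixes one half-line and multiplies the other by $1+(1/a-1)\mu^2$.
This factor takes every real value except $1-\mu^2$, and that value is reached by composing two such maps.
Together with the rescalings of $t$, we get any pair of slopes.
With the exchanges above, every instruction costs at most $Cm$ elementary maps.

\paragraph{Running the program}
Apply Proposition~\ref{prop:io}(i), then $\Delta$, then $m-1$ instructions that set the registers to zero, and then the program.
The map $\psi_{1/L}(\cdot,x)$ is constant along $v_1$. It therefore remains to arrange that $u+\zeta\in\bar\xi+\Rset v_1$.

Write $v_1=v_{1m}(\vartheta,1)$ with $\vartheta\in\Rset^{m-1}$. We aim at the point $(\xi-\bar\xi_m\vartheta,0)$ of this line.
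Let $y=D_m^\top(x-\sum_{l<m}\xi_lD_l)$, so that $\bar\xi_m=\st(y,\lambda)$.
Since $Gv_1=Lv_1$, subtracting $c\vartheta$ from $\xi$ adds $(L-1)c$ to $y$.
Take as affine coordinates $y$ and $m-2$ independent linear forms that vanish on $\vartheta$.
In these coordinates, $\xi\mapsto\xi-\bar\xi_m\vartheta$ only changes $y$, by the strictly increasing map $y\mapsto y+(L-1)\st(y,\lambda)$. So it takes at most $Cm$ instructions.

Since $v_{2m}\ne0$, the map $\zeta\mapsto u+Z_m(\zeta)$ is an affine bijection from $H$ onto $\Rset^{m-1}\times\{0\}$, and its constant term is linear in $x$.
One more affine change of the registers, followed by $Z_m$, thus gives $u+\zeta=(\xi-\bar\xi_m\vartheta,0)$.
We finish with Proposition~\ref{prop:io}(ii).
In total we have used at most $Cm(m+I)$ elementary maps, hence at most $Cm^2(m+I)$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

\paragraph{The first $k-2$ coordinates}
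Let $\varsigma$ be the sign pattern of some solution, and let $S$ be its support.
Uniqueness implies that $D_S$ is injective.
Let $z^\varsigma(x)$ vanish outside $S$ and equal $(D_S^\top D_S)^{-1}(D_S^\top x-\lambda\varsigma_S)$ on $S$.
By the optimality conditions, $z^*=z^\varsigma$ on the nonempty polyhedron
\[
X_\varsigma=\{x:\ \varsigma_jz_j^\varsigma(x)\ge0\text{ for }j\in S,\ \ |D_j^\top(x-Dz^\varsigma(x))|\le\lambda\text{ for }j\notin S\}.
\]
Write its constraints, of which there are at most $2k$, as $g_{\varsigma,l}(x)\le0$ with $g_{\varsigma,l}$ affine. Put $g_\varsigma=\max(0,\max_lg_{\varsigma,l})$.

These finitely many polyhedra cover $\Rset^n$, so $z^*$ is Lipschitz.
By \citet{Hoffman52}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints.
Hence there is a constant $c$ such that $|z_j^\varsigma-z_j^*|\le c\,g_\varsigma$ on $\Rset^n$, for all $\varsigma$ and $j$.
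On the given set of inputs, this yields
\[
z_j^*(x)=\max_\varsigma\big(z_j^\varsigma(x)-c\,g_\varsigma(x)\big),
\]
where the maximum is over the patterns that occur on this set.
For $j\le k-2$, we keep the running maximum in $\xi_j$ and compute each term in $\xi_{k-1}$. This takes at most $Ck^2N$ instructions in total.

\paragraph{The last register}
Let $y_1,y_2$ be the inner products of $D_{k-1},D_k$ with $x-\sum_{l\le k-2}\xi_lD_l$. They are affine in $x$ and in the other registers.
Let $\kappa=D_{k-1}^\top D_k\in(-1,1)$, and let $\clip(y)=y-\st(y,\lambda)$ be the projection on $[-\lambda,\lambda]$.
The optimality conditions for the last two coordinates are
\[
z_{k-1}^*+\kappa z_k^*=y_1-g_1,\qquad\kappa z_{k-1}^*+z_k^*=y_2-g_2,
\]
with $g_1\in\lambda\partial|z_{k-1}^*|$ and $g_2\in\lambda\partial|z_k^*|$.

Minimize $F_x-\lambda|z_{k-1}|$ over $z_k$. The result is a convex function of $z_{k-1}$, with derivative $-(y_1-\kappa\st(y_2,\lambda))$ at zero. It follows that
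\[
g_1=\clip\big(y_1-\kappa y_2+\kappa\clip(y_2)\big),
\]
which can be computed in the single register $\xi_{k-1}$.
If $\kappa=0$, then $z_{k-1}^*=y_1-g_1$.
Otherwise, put $y=y_2-\kappa y_1+\kappa g_1$ in this register. Eliminating $z_{k-1}^*$ gives $z_k^*=\st(y,\lambda)/(1-\kappa^2)$, and so
\[
z_{k-1}^*=\frac{y_2}\kappa-\frac1\kappa\Big(y+\frac{\kappa^2}{1-\kappa^2}\st(y,\lambda)\Big).
\]
The function of $y$ in parentheses is strictly increasing with two breakpoints, so $C$ more instructions suffice.
The registers now hold $z_1^*,\dots,z_{k-1}^*$, and the output is $z^*$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}

For $m\le5$, use Lemma~\ref{lem:exact}. Assume $m\ge6$, and let $\Gamma=2mR/(\lambda\varepsilon)$.
In this proof, \emph{polynomial} means bounded by an absolute polynomial in $m$ and $\log\Gamma$.

\paragraph{A rational problem}
Let $\eta$ be the largest power of two below $\Gamma^{-C_1}$, for a large absolute constant $C_1$.
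Round the entries of $D$ and $\lambda$ upward to multiples of $\eta$, which gives $\tilde D$ and $\tilde\lambda$. Let $\tilde z(x)$ minimize
\[
\tilde F_x(z)=\tfrac12\|x-\tilde Dz\|^2+\tilde\lambda\|z\|_1+\tfrac\eta2\|z\|^2 .
\]
For $\|x\|\le R$, both $z^*(x)$ and $\tilde z(x)$ have $\ell_1$ norm at most $\rho=R^2/\lambda$.
On the $\ell_1$ ball of radius $\rho+1$, the function $F_x$ is $\Gamma^C$-Lipschitz and $|F_x-\tilde F_x|\le\eta\Gamma^C$.
So, for $C_1$ large enough, every $z$ with $\|z-\tilde z(x)\|_\infty\le\eta$ is $\varepsilon$-optimal for $F_x$.
By strong convexity, $\tilde z$ is Lipschitz with constant $\|\tilde D\|/\eta\le2\sqrt m/\eta$.

We will compute $\xi_j$ with $|\xi_j-\tilde z_j(x)|\le\eta$ for each $j\le m-5$, using the last four registers as work space.
We then apply Lemma~\ref{lem:exact}, in these four registers, to the last five atoms and the input $x-\sum_{l\le m-5}\xi_lD_l$, with $N\le3^5$.
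The output minimizes $F_x$ over its last five coordinates, so it is $\varepsilon$-optimal.

\paragraph{A circuit}
Fix $j$. Let $h=\eta^2/(8m)$ and $\delta=1/(4n+4)$. For $\kappa\in\{0,\dots,n\}$, put
\[
y_i=\frac{x_i+\lceil R\rceil}h+\frac\kappa{n+1}\in[0,2^q),\qquad i=1,\dots,n,
\]
where the integer $q$ is polynomial.
Replacing each $y_i$ by $\lfloor y_i\rfloor$ defines a rational point $x'$ with $\|\tilde z(x)-\tilde z(x')\|\le\eta/4$.

A convex quadratic program with rational data can be solved exactly in time polynomial in its bit length \citep{Kozlov80}.
A polynomial-time algorithm is computed by Boolean circuits of polynomial size \citep[Chapter~6]{AroraBarak09}.
Hence a circuit with polynomially many NAND gates maps the binary digits of the $\lfloor y_i\rfloor$ to the digits, in two's complement, of a number within $\eta$ of $\tilde z_j(x)$.

\paragraph{Evaluating the circuit}
Let $y\in[0,2^{l+1})$ be at distance at least $\delta$ from $\mathbb Z$. Its digit of weight $2^l$ is
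\[
\min\big(1,\max(0,(y-2^l)/\delta)\big).
\]
Subtracting $2^l$ times this digit and repeating, we read all the digits of $\lfloor y\rfloor$ with two registers.

A third register stores the values $\beta_l\in\{0,1\}$ of the wires computed so far, as the integer $\sum_l2^l\beta_l$. We read a wire by applying the above procedure to this integer plus $1/2$.
The fourth register accumulates the two inputs $\beta,\beta'$ of a gate and computes $\min(1,2-\beta-\beta')$, which is then added to the third register with its weight.
At the end, the fourth register accumulates the output digits with their weights.

With polynomially many instructions, we obtain a number $f_\kappa(x)$. It is within $\eta$ of $\tilde z_j(x)$ whenever $\dist(y_i,\mathbb Z)\ge\delta$ for all $i$.

\paragraph{Covering all inputs}
The distance $\dist(y_i,\mathbb Z)$ is computed in one register: apply $y\leftarrow|y-2^l|$ for $l=q-1,\dots,0$, and then $y\leftarrow\frac12-|y-\frac12|$.
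So we can compute
\[
\xi_j=\max_{0\le\kappa\le n}\ \min\Big(f_\kappa(x),\ \min_i\rho\big(2\dist(y_i,\mathbb Z)/\delta-3\big)\Big).
\]
If some distance is below $\delta$, the term of index $\kappa$ is at most $-\rho\le\tilde z_j(x)$. Otherwise it is at most $\tilde z_j(x)+\eta$.

For each $i$, the inequality $\dist(y_i,\mathbb Z)<2\delta$ holds for at most one $\kappa$.
As there are $n+1$ values of $\kappa$, one of them has all its distances at least $2\delta$. The corresponding term is at least $\tilde z_j(x)-\eta$.
Hence $|\xi_j-\tilde z_j(x)|\le\eta$ whenever $\|x\|\le R$, and the total number of instructions is polynomial. \qed

\end{document}
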